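# A Direct Approach to the Complexity of Probabilistic Neuro-Symbolic Robustness Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying a probabilistic neuro-symbolic system requires bounding the probability of a logical formula when the probability of each variable is only known to lie in an interval. Manginas et al. (2025) showed that the associated decision problem, E-WMC, is $\mathrm{NP}^{\mathrm{PP}}$-complete. Their proof imports the completeness of E-MAJSAT, which in turn rests on Torán's characterization of $\mathrm{NP}^{\mathrm{PP}}$. We replace this chain by one short reduction from the definition of the class. The idea is that a majority can be trimmed to exactly one half and a minority cannot, and that two random samples are most likely to fall on opposite sides of a set when it has density exactly one half. The only result used without proof is the simulation of polynomial-time algorithms by Boolean circuits.

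## 1. Introduction

In a probabilistic Neuro-Symbolic (NeSy) system, a neural network assigns probabilities to Boolean variables, and a reasoning layer computes the probability of a formula over them. Once the input of the network is perturbed, these probabilities range over intervals. Manginas et al. (2025) ask whether the formula can then reach a given probability. They call this problem E-WMC and prove that it is $\mathrm{NP}^{\mathrm{PP}}$-complete.

The difficulty in this theorem is that an $\mathrm{NP}^{\mathrm{PP}}$ machine asks many adaptive majority questions, whereas E-WMC offers a single inequality. Earlier proofs bridge the gap through a theorem of Torán (1991). That theorem can be proved by guessing exact counts and packing them into the digits of one number, or by invoking deep closure properties of $\mathrm{PP}$. We need neither.

This note contributes the following: (a) a two-sample test for an oracle answer, which can be passed with probability $1/2$ if the answer is right, and only with smaller probability if it is wrong; (b) a hardness proof for E-WMC that simply takes the conjunction of these tests; (c) a self-contained account of the standard membership argument, with one $\mathrm{PP}$ query and no detour through $\#\mathrm{P}$. The theorem is obtained in full, including hardness at threshold $1/2$.

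## 2. Background

### 2.1 Weighted Model Counting

Let $\phi$ be a Boolean formula over $v_1,\dots,v_k$, and identify a world $\omega$ with the set of indices of its true variables. For $w\in[0,1]^k$, the weighted model count is

$$\mathrm{WMC}(\phi,w)=\sum_{\omega\models\phi}\ \prod_{i\in\omega}w_i\prod_{i\notin\omega}(1-w_i). \tag{1}$$

This is the probability of $\phi$ when each $v_i$ is independently true with probability $w_i$.

**Vertex property.** Expression (1) is affine in each $w_i$. Given $w$ in a box $\prod_i[l_i,u_i]$, we can therefore move its coordinates to endpoints, one at a time, without decreasing the value. Hence the maximum over the box is attained at a vertex.

### 2.2 Probabilistic Polynomial Time

We identify a language $A$ with its characteristic function. It belongs to $\mathrm{PP}$ if some polynomial-time algorithm $R$, given fair coins $r$, satisfies $\Pr_r[R(s,r)=A(s)]>1/2$ for every input $s$ (Gill, 1977). The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the languages accepted by nondeterministic polynomial-time machines with an oracle in $\mathrm{PP}$. All reductions are polynomial-time many-one.

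**Comparing a count with a threshold.** Suppose that a polynomial-time test accepts $N$ of the $n$-bit strings, and let $1\le K\le 2^n$ be an integer. The standard $\mathrm{PP}$ algorithm for "$N\ge K$" tosses a coin. On heads, it runs the test on a random string. On tails, it uses $n+1$ further coins to accept with probability $1-(2K-1)/2^{n+1}$. Overall it accepts with probability

$$\frac12+\frac{N-K+1/2}{2^{n+1}},$$

which is above $1/2$ if $N\ge K$ and below $1/2$ otherwise. Taking $K=2^{n-1}+1$ also shows that allowing ties on negative instances, as some definitions do, gives the same class.

### 2.3 From Algorithms to Formulas

For any fixed deterministic polynomial-time decision algorithm, one can construct in time polynomial in $n$ a Boolean circuit of fan-in at most two that agrees with it on all $n$-bit inputs (see Arora and Barak, 2009, Chapter 6).

Following Tseitin (1968), give the gates of a circuit new variables $h_1,\dots,h_g$, with $h_g$ for the output. Let $G_i$ be the operation of gate $i$ applied to the variables of its inputs. The *gate formula* of the circuit is

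$$h_g\wedge\bigwedge_{i=1}^{g}(h_i\leftrightarrow G_i).$$

For each input of the circuit, exactly one assignment to $\boldsymbol h$ satisfies the equivalences. So for uniformly random $\boldsymbol h$, the formula holds with probability $2^{-g}$ if the circuit accepts that input, and with probability $0$ otherwise.

## 3. Complexity of Probabilistic Neuro-Symbolic Verification

### 3.1 Problem Statement

**Definition 1 (E-WMC; Manginas et al., 2025).** An instance consists of a Boolean formula $\phi$ over $v_1,\dots,v_k$, intervals $I_i=[l_i,u_i]\subseteq[0,1]$, and a threshold $T\in[0,1]$. It is positive if $\mathrm{WMC}(\phi,w)\ge T$ for some $w\in I_1\times\dots\times I_k$.

The endpoints and the threshold are rational numbers written in binary. The vector $w$ may be real.

### 3.2 Testing an Oracle Answer

Let $R$ be a $\mathrm{PP}$ algorithm for $A$ that uses $m\ge1$ coins on the query $s$. We read $m$-bit strings as integers. For a claimed answer $b\in\{0,1\}$ and a *cutoff* $t\in\{0,1\}^m$, put

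$$S(s,b,t)=\{\,r\in\{0,1\}^m : r\le t\ \text{ and }\ R(s,r)=b\,\}.$$

A pair $(r,r')$ *passes the test* $(s,b,t)$ if one of its entries lies in this set and the other does not. Let $\pi(s,b,t)$ be the probability that a uniformly random pair passes. Appendix A gives an example.

**Lemma 2 (Answer test).** *We always have $\pi(s,b,t)\le 1/2$. Equality holds for some cutoff $t$ if and only if $b=A(s)$.*

*Proof.* With $p=|S(s,b,t)|/2^m$, we have $\pi(s,b,t)=2p(1-p)\le1/2$, with equality exactly when $p=1/2$. If $b\ne A(s)$, fewer than half of the strings $r$ produce $b$, so $p<1/2$ for every $t$. If $b=A(s)$, more than half of them do. Taking $t$ to be the $2^{m-1}$-th smallest of these gives $p=1/2$. ∎

### 3.3 Exact Solution Complexity

**Proposition 3 (Complexity of E-WMC).** *E-WMC is $\mathrm{NP}^{\mathrm{PP}}$-complete.*

*Proof.* For membership, accept if $T=0$. Otherwise, guess a vertex $w$ of the box and ask whether $\mathrm{WMC}(\phi,w)\ge T$. This is correct by the vertex property, so it remains to place the query in $\mathrm{PP}$.

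Let $D$ be the product of the denominators of the $w_i$, and let $\ell$ be its bit length. Call a tuple $(a_1,\dots,a_k)$ of $\ell$-bit nonnegative integers *good* if all $a_i<D$ and the world $\{i: a_i<Dw_i\}$ satisfies $\phi$. Goodness is testable in polynomial time, and by (1) the number of good tuples is $N=D^k\,\mathrm{WMC}(\phi,w)$. The query is thus "$N\ge\lceil TD^k\rceil$", which is in $\mathrm{PP}$ by Section 2.2.

For hardness, variables with interval $[0,1]$ select a run of the oracle machine, with an answer and a cutoff for each of its $q$ queries. Variables of weight $1/2$ supply independent samples for the $q$ tests. By Lemma 2, the probability of passing them all can reach $2^{-q}$ exactly when every answer is right. Appendix B gives the reduction in full. ∎

## 4. Related Work

Manginas et al. (2025) obtain membership from the vertex property and the identity $\mathrm{NP}^{\#\mathrm{P}}=\mathrm{NP}^{\mathrm{PP}}$. For hardness they reduce from E-MAJSAT, which asks whether some assignment to $\boldsymbol x$ makes a formula true for at least half of the assignments to the other variables. Closely related reductions were given earlier for credal networks (Cozman et al., 2004) and for parameter tuning in Bayesian networks (Kwisthout and van der Gaag, 2008). The completeness of E-MAJSAT (Littman et al., 1998; see also Akmal and Williams, 2021, Appendix D) rests on the theorem $\mathrm{NP}^{\mathrm{PP}}=\exists\cdot\mathrm{PP}$ of Torán (1991), which says that a guess followed by one majority test suffices. Simas (2026) derives that theorem in a few lines, but from the closure of $\mathrm{PP}$ under truth-table reductions, a substantial result based on rational approximation (Beigel et al., 1995; Fortnow and Reingold, 1996).

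The closest argument to ours is the elementary proof of Torán's theorem by Monniaux (2022), stated for a $\#\mathrm{P}$ oracle. It guesses the exact count for each query and builds a formula whose model count has these counts as its digits. It then turns the resulting equality into an inequality using the parabola $X(2^n-X+2\Delta)$, where $\Delta$ depends on the guess and two cases arise. The final threshold also depends on the guess, and must still be converted into a majority test.

Several of our ingredients come from these works. The vertex argument and the intervals $[0,1]$ and $[1/2,1/2]$ are used as in Manginas et al. Guessing oracle answers and checking them afterwards is standard. Testing an equality with a quadratic is the classical idea behind $\mathrm{C_=P}\subseteq\mathrm{PP}$, and our $2p(1-p)$ is, up to scaling, the case $\Delta=0$ of Monniaux's Lemma 4.

What we add, and have not found in earlier proofs, is to guess a cutoff in place of a count. Every test then has the same maximum, known in advance, so the tests combine by conjunction. This removes the digit packing, the shifted parabola, the case distinction, the guess-dependent threshold and the intermediate complete problem. For a reader who takes the completeness of E-MAJSAT as given, the earlier reductions are already immediate. The saving is in the work that this citation contains.

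## 5. Conclusion

We proved that E-WMC is $\mathrm{NP}^{\mathrm{PP}}$-complete directly from the definitions. Beyond the usual encoding of computations as formulas, hardness needs only the vertex property, the trimming of a majority to one half, and the inequality $2p(1-p)\le1/2$. The hardness of E-MAJSAT, previously a premise, follows as a by-product (Appendix B).

## Appendix A. Answer Test Example

Let $m=3$, and suppose that $R(s,r)=1$ exactly for $r\in\{0,2,3,5,6\}$, so that $A(s)=1$. The right answer with cutoff $5$ gives $S=\{0,2,3,5\}$ and $\pi=1/2$. The wrong answer gives $S\subseteq\{1,4,7\}$ for every cutoff, so $\pi\le2\cdot\frac38\cdot\frac58=\frac{15}{32}$. Without a cutoff, both answers would pass with probability $15/32$.

## Appendix B. Hardness of E-WMC

**Proposition 4.** *E-WMC is $\mathrm{NP}^{\mathrm{PP}}$-hard.*

*Proof.* Let $L$ be accepted by a nondeterministic polynomial-time machine $M$ with oracle $A$, and let $R$ be a $\mathrm{PP}$ algorithm for $A$. Fix an input $z$. After adding a clock and dummy queries, $M$ runs in polynomial time and asks exactly $q$ queries, whatever its choices and whatever answers it receives. After adding unused coins, $R$ takes exactly $m\ge1$ coins on each of these queries. Here $q$ and $m$ are fixed polynomials in $|z|$.

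Let $\boldsymbol x$ be a block of variables listing the nondeterministic choice bits of $M$, answers $b_1,\dots,b_q\in\{0,1\}$, and cutoffs $t_1,\dots,t_q\in\{0,1\}^m$. Every assignment $x$ determines a run of $M$ on $z$, in which the $j$-th query $s_j$ receives the answer $b_j$. Put $\mathrm{acc}(x)=1$ if this run accepts and $\mathrm{acc}(x)=0$ otherwise. Let $\boldsymbol y$ be a second block, listing $q$ pairs $(r_j,r'_j)$ of $m$-bit strings. The condition

$$\mathrm{acc}(x)=1\quad\text{and}\quad (r_j,r'_j)\text{ passes the test }(s_j,b_j,t_j)\text{ for every }j$$

is decidable from $(z,x,y)$ in polynomial time, with no oracle. Build a circuit for it with $z$ hard-wired. Let $g$ be its number of gates and $\phi(\boldsymbol x,\boldsymbol y,\boldsymbol h)$ its gate formula. The reduction outputs $\phi$ together with

$$T=2^{-g-q},\qquad I_i=\begin{cases}[0,1] & v_i\in\boldsymbol x,\\ [1/2,1/2] & v_i\in\boldsymbol y\cup\boldsymbol h.\end{cases}$$

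This takes polynomial time. The vertices $w^x$ of the box correspond to the assignments $x$. Once $x$ is fixed, all the queries are fixed, and the $q$ tests use independent samples. Hence, by Section 2.3,

$$\mathrm{WMC}(\phi,w^x)=2^{-g}\cdot\mathrm{acc}(x)\cdot\prod_{j=1}^{q}\pi(s_j,b_j,t_j). \tag{2}$$

We claim that $z\in L$ if and only if $(\phi,I,T)$ is positive.

**($\Longrightarrow$)** Take the choices and answers of an accepting run of $M$ with oracle $A$. By Lemma 2, each cutoff can be chosen so that $\pi(s_j,b_j,t_j)=1/2$. The cutoffs do not affect the run, so (2) equals $T$.

**($\Longleftarrow$)** By the vertex property, (2) is at least $2^{-g-q}$ for some $x$. Each $\pi(s_j,b_j,t_j)$ lies in $[0,1/2]$, so all of them equal $1/2$ and $\mathrm{acc}(x)=1$. By Lemma 2, $b_j=A(s_j)$ for every $j$. Thus $x$ describes an accepting run in which every query is answered correctly, and $z\in L$. ∎

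**Threshold $1/2$.** The hard instances of Manginas et al. have $T=1/2$, and the usual padding recovers this. Put $d=g+q$, take new variables $e_0,\dots,e_d$ with interval $[1/2,1/2]$, and replace $\phi$ by

$$(\neg e_0\vee\phi)\wedge(e_0\vee e_1\vee\dots\vee e_d).$$

Conditioning on $e_0$ shows that its weighted model count is $\frac12\mathrm{WMC}(\phi,w)+\frac12(1-2^{-d})$. This is at least $1/2$ exactly when $\mathrm{WMC}(\phi,w)\ge2^{-d}$. By the vertex property, the new instance asks whether some $x$ makes the formula true for at least half of the assignments to the other variables. So E-MAJSAT is $\mathrm{NP}^{\mathrm{PP}}$-hard as well.
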